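# A SHORT PROOF OF THE LIMITS OF RISKS RATIOS OF JAMES-STEIN ESTIMATORS UNDER THE BALANCED LOSS FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean $\theta$ of $N_p(\theta,\sigma^2I_p)$ is estimated under the balanced loss function with a fixed weight $0\le\omega<1$, given an independent statistic $S^2\sim\sigma^2\chi^2_n$. Assuming that $\|\theta\|^2/(p\sigma^2)$ has a finite limit as $p\to\infty$, we give a short proof of the theorem of Hamdaoui, Benkhaled and Terbeche on the limit of the risks ratio of the James-Stein estimator to the maximum likelihood estimator, both for fixed $n$ and for $n\to\infty$. The proof rests on one elementary moment bound and the triangle inequality, and it treats the positive-part estimator at the same time. For that estimator it confirms the published limit when $n\to\infty$. It also shows that the published limit for fixed $n$ is incorrect, and gives the correct one.

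*Key words and phrases.* Balanced loss function, James-Stein estimator, positive part, minimaxity, risks ratio.

2020 *Mathematics Subject Classification.* Primary: 62F12. Secondary: 62C20.

## 1. Introduction

Stein [11] discovered that, under quadratic loss, an observation $X\sim N_p(\theta,\sigma^2I_p)$ is an inadmissible estimator of its own mean as soon as $p\ge3$. James and Stein [8] exhibited an explicit improvement on this maximum likelihood estimator (MLE), and Baranchik [1] improved it further by taking the positive part of the shrinkage factor.

Casella and Hwang [5] measured the gain in high dimension. For $\sigma^2=1$ and $\|\theta\|^2/p\to c$, they bounded the risks of both estimators from above and below, and found that their ratios to the risk of the MLE tend to $c/(1+c)$. Benmansour and Hamdaoui [2] and Hamdaoui and Benmansour [7] took up the case of an unknown variance.

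The balanced loss function goes back to Zellner [14]; Marchand and Strawderman [10] explain how dominance and minimaxity carry over to it from quadratic loss. Hamdaoui, Benkhaled and Terbeche [6] studied the limits of the risks ratios under this loss. For the James-Stein estimator, they compute the exact risk by Stein's identity, express it through the Poisson mixture representation of the non-central chi-square law, and apply a two-sided inverse moment inequality from [7]. For the positive part, they derive a second risk formula and estimate three truncated moments.

Here we obtain the limits without any of these steps. We replace $\|X\|^2$ by its expectation in the shrinkage factor. This moves the estimator by a bounded amount in mean square, whereas the risk of the MLE is of order $p$. The new factor is independent of $X$, so the new risk can be written down at once. Since truncation does not increase distances, the positive part needs no further estimate.

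The idea that $\|X\|^2$ may be treated as a constant in high dimension is Stein's [11]. It is developed for known variance by Beran [3] and, heuristically, by Brown and Zhao [4], who also use the splitting of $X$ along and orthogonally to $\theta$ that appears in Lemma 2.1. Comparison with a linear rule depending on $\theta$ is familiar from oracle inequalities [13, Chapter 3], where Stein's identity and Jensen's inequality bound the risk from above. Our step is to bound the distance between the rules themselves, while leaving $S^2$ random. This controls the risk from both sides and for both estimators.

Section 2 fixes the notation and proves the moment bound. Section 3 proves the finite-dimensional results on dominance and minimaxity by the classical arguments; it is included for completeness and is not used for the limits. Section 4 proves Theorem 4.1 and Theorem 4.2 ii) of [6]. The remaining limit, Theorem 4.2 i) of [6], is false as stated, and we prove a corrected version. Section 5 evaluates the correction in an example, and the Appendix recalls why the MLE is minimax.

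## 2. Preliminaries

Let $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi_n^2$ be independent, with $p\ge3$ and $n\ge1$. Fix $0\le\omega<1$ and put $b=1-\omega$. For a square integrable random vector $\delta$, the balanced loss, the risk and the risks ratio are
$$L_\omega(\delta,\theta)=\omega\|\delta-X\|^2+b\|\delta-\theta\|^2,\qquad R_\omega(\delta,\theta)=E L_\omega(\delta,\theta),\qquad \rho(\delta)=\frac{R_\omega(\delta,\theta)}{R_\omega(X,\theta)},$$
where $R_\omega(X,\theta)=bp\sigma^2$. With $x_+=\max(x,0)$, the James-Stein estimator and its positive part are
$$\delta_{JS}=\Big(1-\frac{\alpha S^2}{\|X\|^2}\Big)X,\qquad \delta_{JS}^+=\Big(1-\frac{\alpha S^2}{\|X\|^2}\Big)_+X,\qquad \alpha=\frac{b(p-2)}{n+2}.$$

Their risks ratios are unchanged when $X$, $S$ and $\theta$ are divided by $\sigma$. We therefore take $\sigma=1$ wherever $\sigma$ is not displayed, and write
$$W=\|X\|^2,\qquad m=EW=p+\|\theta\|^2,\qquad V=\frac{S^2}{n+2}.$$
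From $ES^2=n$ and $ES^4=n(n+2)$ we get
$$E(V-1)^2=\frac{2}{n+2}.\tag{2.1}$$
For any real random variable $g$ with $E(g^2W)<\infty$, expanding the squares gives
$$R_\omega((1-g)X,\theta)=bp-2b\,E\big(g\langle X-\theta,X\rangle\big)+E(g^2W).\tag{2.2}$$

**Lemma 2.1.** *For $p\ge4$ and every $\theta$,*
$$E\,\frac{(W-m)^2}{W}\le\frac{4m}{p-3}.$$

*Proof.* Rotate $\theta$ onto the first axis. Then $W=X_1^2+Q$, where $Q\sim\chi_k^2$ with $k=p-1$ is independent of $X_1$, and $\operatorname{Var}(X_1^2)=2+4\|\theta\|^2$. We use $W\ge Q$ in the denominator and condition on $Q$. Since $EQ=k$ and $E(1/Q)=1/(k-2)$,
$$E\,\frac{(W-m)^2}{W}\le E\,\frac{2+4\|\theta\|^2+(Q-k)^2}{Q}=\frac{2+4\|\theta\|^2+k^2}{k-2}-k=\frac{2p+4\|\theta\|^2}{p-3}\le\frac{4m}{p-3}.\qquad\square$$

## 3. Minimaxity

Minimaxity refers to the normalized risk $R_\omega/\sigma^2$. The MLE is minimax by Lemma 6.1, so it is enough to dominate it.

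### 3.1. James-Stein estimator

The following argument is that of Stein [12].

**Proposition 3.1.** *For $p\ge3$ and all $\theta$ and $\sigma$, we have $R_\omega(\delta_{JS},\theta)<R_\omega(X,\theta)$. Hence $\delta_{JS}$ is minimax.*

*Proof.* As $p\ge3$, $E(1/W)$ is finite. Integration by parts in the $i$-th coordinate, with the others fixed and not all zero, gives
$$E\big((X_i-\theta_i)X_i/W\big)=E\big(1/W-2X_i^2/W^2\big).$$
Summing over $i$ yields $E(\langle X-\theta,X\rangle/W)=(p-2)E(1/W)$. Since $b(p-2)=\alpha(n+2)$, formula (2.2) with $g=\alpha S^2/W$ becomes
$$R_\omega(\delta_{JS},\theta)=bp-\alpha^2n(n+2)E(1/W)<bp.\qquad\square$$

### 3.2. Positive-part estimator

We use the usual symmetry argument for Baranchik's theorem; see [1] and [9, Chapter 5].

**Theorem 3.1.** *For $p\ge3$ and all $\theta$ and $\sigma$, we have $R_\omega(\delta^+_{JS},\theta)<R_\omega(\delta_{JS},\theta)$. Hence $\delta_{JS}^+$ is minimax.*

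*Proof.* Let $h=(\alpha S^2/W-1)_+$. The two estimators agree when $h=0$. Otherwise $\delta_{JS}=-hX$ and $\delta_{JS}^+=0$. Thus
$$L_\omega(\delta_{JS},\theta)-L_\omega(\delta^+_{JS},\theta)=(h^2+2\omega h)W+2bh\langle\theta,X\rangle.$$
The first term has positive expectation because $P(h>0)>0$. For the second, $h$ is even in $X$, and the density of $X$ is $e^{\langle\theta,x\rangle}$ times a positive even function. Averaging over $x$ and $-x$ replaces $\langle\theta,x\rangle e^{\langle\theta,x\rangle}$ by $\langle\theta,x\rangle\sinh\langle\theta,x\rangle\ge0$. So $E(h\langle\theta,X\rangle)\ge0$. $\square$

## 4. Limits of Risks Ratios

### 4.1. Bounds for the two risks ratios

Both estimators have the form
$$\delta_\varphi=\big(1-\varphi(\alpha S^2/W)\big)X,$$
with $\varphi(x)=x$ for $\delta_{JS}$ and $\varphi(x)=\min(x,1)$ for $\delta_{JS}^+$. In both cases $|\varphi(x)-\varphi(y)|\le|x-y|$.

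**Lemma 4.1.** *Let $\varphi$ be either of these functions, and put $g=\varphi(\alpha S^2/m)$ and $t=bp/m$. For $p\ge4$, $n\ge1$ and every $\theta$,*
$$\left|\sqrt{\rho(\delta_\varphi)}-\sqrt{1-t+\frac{E(g-t)^2}{t}}\,\right|\le\frac{2}{\sqrt p}.\tag{4.1}$$

*Proof.* We compare $\delta_\varphi$ with $\bar\delta=(1-g)X$. The factor $g$ is independent of $X$, and $E\langle X-\theta,X\rangle=p$. So (2.2) gives
$$\rho(\bar\delta)=1-2Eg+\frac{Eg^2}{t}=1-t+\frac{E(g-t)^2}{t}.$$
By the Lipschitz property of $\varphi$, independence, the bound $\alpha^2ES^4\le(p-2)^2$ and Lemma 2.1,
$$E\|\delta_\varphi-\bar\delta\|^2\le\alpha^2E\Big[S^4\Big(\frac1W-\frac1m\Big)^2W\Big]\le\frac{(p-2)^2}{m^2}\,E\,\frac{(W-m)^2}{W}\le\frac{4(p-2)^2}{m(p-3)}.$$
Keeping the factor $b^2$ contained in $\alpha^2$, the same chain holds with $b^2(p-2)^2$ in place of $(p-2)^2$. Since $(p-2)^2\le p(p-3)\le m(p-3)$ for $p\ge4$, we obtain
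$$E\|\delta_\varphi-\bar\delta\|^2\le4b^2.$$
Finally, $\sqrt{R_\omega(\delta,\theta)}$ is the $L^2$ norm of the random vector $\big(\sqrt\omega(\delta-X),\sqrt b(\delta-\theta)\big)$, and $\omega+b=1$. The triangle inequality therefore gives
$$\Big|\sqrt{R_\omega(\delta_\varphi,\theta)}-\sqrt{R_\omega(\bar\delta,\theta)}\Big|\le\big(E\|\delta_\varphi-\bar\delta\|^2\big)^{1/2}\le2b.$$
Dividing by $\sqrt{bp}$ and using $b\le1$ proves (4.1). $\square$

### 4.2. Limits for the James-Stein estimator and its positive part

**Theorem 4.1.** *Fix $0\le\omega<1$. Suppose that $\|\theta\|^2/(p\sigma^2)\to c\in[0,\infty)$ as $p\to\infty$, and put $\tau=(1-\omega)/(1+c)\in(0,1]$.*

i) *For fixed $n\ge1$,*
$$\lim_{p\to\infty}\rho(\delta_{JS})=\frac{1-(1-\omega)\frac{n}{n+2}+c}{1+c},\qquad \lim_{p\to\infty}\rho(\delta^+_{JS})=\frac{1-(1-\omega)\frac{n}{n+2}+c}{1+c}-D_n,$$
*where, with $V\sim\chi^2_n/(n+2)$,*
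$$D_n=\frac1\tau E\big[(\tau V-1)_+(\tau V+1-2\tau)\big]>0.$$

ii) *When $p$ and $n$ both tend to infinity, at any relative speed,*
$$\lim_{p,n\to\infty}\rho(\delta_{JS})=\lim_{p,n\to\infty}\rho(\delta^+_{JS})=\frac{\omega+c}{1+c}.$$

*Proof.* In Lemma 4.1 we have $t\to\tau$ and $g=\varphi\big((1-2/p)\,tV\big)$.

i) For fixed $n$, the Lipschitz property gives $g\to\varphi(\tau V)$ in $L^2$. By (4.1),
$$\rho(\delta_\varphi)\longrightarrow1-\tau+\frac1\tau E\big(\varphi(\tau V)-\tau\big)^2.$$
For $\varphi(x)=x$, this equals $1-\tau n/(n+2)$ by (2.1), which is the first limit. The second follows from the identity
$$(x-\tau)^2-\big(\min(x,1)-\tau\big)^2=(x-1)_+(x+1-2\tau).$$
The right side vanishes for $x\le1$ and is positive for $x>1$. As $P(\tau V>1)>0$, we have $D_n>0$.

ii) Now $V\to1$ in $L^2$ by (2.1), so $g\to\varphi(\tau)=\tau$ in $L^2$. Hence $E(g-t)^2\to0$, and (4.1) gives $\rho(\delta_\varphi)\to1-\tau=(\omega+c)/(1+c)$. $\square$

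*Remark 4.1.* Theorem 4.2 i) of [6] asserts the second limit in i) without the term $D_n$. The discrepancy comes from formula (4.10) of that paper, which states that
$$\int_0^\infty P\big(\chi_n^2\ge u/\alpha\big)\,\chi^2_{p+4}(\lambda,du)\longrightarrow1,\qquad\lambda=\|\theta\|^2/\sigma^2.$$
The integrand does tend to $1$ for each $u$, but the measure depends on $p$, and under it $u/p\to1+c$ in probability. The integral therefore tends to $P(\tau V\ge1)<1$. The same interchange of limits occurs in (4.11) of [6], in the proof of its Theorem 4.2 ii). That statement is nevertheless true, by ii) above.

*Remark 4.2.* The error in (4.1) is uniform in $\theta$, $n$ and $\omega$. We do not claim that its order is optimal: for $\delta_{JS}$ alone, the bounds in [6, Lemma 4.1] differ by $O(1/p)$.

## 5. Numerical Illustration

For $n=2$ the correction has a closed form. The variable $\tau V$ is then exponential with mean $\tau/2$. It exceeds $1$ with probability $e^{-2/\tau}$, and given this event the excess has the same exponential law. Thus
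$$D_2=\frac{e^{-2/\tau}}{\tau}\Big(\frac{\tau^2}{2}+(2-2\tau)\frac\tau2\Big)=\Big(1-\frac\tau2\Big)e^{-2/\tau}.$$
The two limits in Theorem 4.1 i) are therefore $1-\tau/2$ and $(1-\tau/2)(1-e^{-2/\tau})$. Table 1 lists some of their values.

**Table 1.** Limits of the risks ratios as $p\to\infty$, for $n=2$.

| $c$ | estimator | $\omega=0$ | $\omega=0.25$ | $\omega=0.5$ |
|---|---|---|---|---|
| 0.25 | $\delta_{JS}$ | 0.6000 | 0.7000 | 0.8000 |
| 0.25 | $\delta^+_{JS}$ | 0.5507 | 0.6750 | 0.7946 |
| 1 | $\delta_{JS}$ | 0.7500 | 0.8125 | 0.8750 |
| 1 | $\delta^+_{JS}$ | 0.7363 | 0.8086 | 0.8747 |

## Conclusion

For $p\ge4$, the James-Stein estimator and its positive part each lie within $L^2$ distance $2\sigma$ of a rule whose shrinkage factor is independent of $X$. When $\|\theta\|^2/(p\sigma^2)$ has a finite limit, this one fact determines the limits of both risks ratios. The two limits agree if $n\to\infty$. If $n$ is fixed, the variance estimate stays random and truncation keeps a positive probability, so the positive part remains strictly better in the limit.

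## 6. Appendix

The next lemma is known; see [10, Section 2]. It is used only for the minimaxity statements of Section 3.

**Lemma 6.1.** *Every estimator $\delta=\delta(X,S^2)$ satisfies $\sup_{\theta,\sigma}R_\omega(\delta,\theta)/\sigma^2\ge bp$. Hence $X$ is minimax.*

*Proof.* Fix $\sigma=1$ and put $\gamma=(\delta-\omega X)/b$. Then
$$L_\omega(\delta,\theta)=\omega b\|X-\theta\|^2+b^2\|\gamma-\theta\|^2.$$
The law of $S^2$ does not depend on $\theta$, so $\gamma$ is a randomized estimator based on $X\sim N_p(\theta,I_p)$. The classical minimax theorem for the normal mean [9, Chapter 5] states that every such estimator has $\sup_\theta E\|\gamma-\theta\|^2\ge p$. Hence $\sup_\theta R_\omega(\delta,\theta)\ge\omega bp+b^2p=bp$. $\square$

## References

[1] A. J. Baranchik, *Multiple Regression and Estimation of the Mean of a Multivariate Normal Distribution*, Technical Report 51, Stanford University, 1964.

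[2] D. Benmansour and A. Hamdaoui, *Limit of the ratio of risks of James-Stein estimators with unknown variance*, Far East J. Theor. Stat. **36**(1) (2011), 31–53.

[3] R. Beran, *The unbearable transparency of Stein estimation*, in: *Nonparametrics and Robustness in Modern Statistical Inference and Time Series Analysis*, IMS Collections **7**, 2010, 25–34.

[4] L. D. Brown and L. H. Zhao, *A geometrical explanation of Stein shrinkage*, Statist. Sci. **27**(1) (2012), 24–30.

[5] G. Casella and J. T. Hwang, *Limit expressions for the risk of James-Stein estimators*, Canad. J. Statist. **10**(4) (1982), 305–309.

[6] A. Hamdaoui, A. Benkhaled and M. Terbeche, *On minimaxity and limit of risks ratio of James-Stein estimator under the balanced loss function*, Kragujevac J. Math. **47**(3) (2023), 459–479.

[7] A. Hamdaoui and D. Benmansour, *Asymptotic properties of risks ratios of shrinkage estimators*, Hacet. J. Math. Stat. **44**(5) (2015), 1181–1195.

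[8] W. James and C. Stein, *Estimation with quadratic loss*, in: *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, Vol. 1, University of California Press, 1961, 361–379.

[9] E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd ed., Springer, New York, 1998.

[10] É. Marchand and W. E. Strawderman, *On shrinkage estimation for balanced loss functions*, J. Multivariate Anal. **175** (2020), 104558; arXiv:1904.03171.

[11] C. Stein, *Inadmissibility of the usual estimator for the mean of a multivariate normal distribution*, in: *Proc. Third Berkeley Symp. Math. Statist. Probab.*, Vol. 1, University of California Press, 1956, 197–206.

[12] C. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist. **9**(6) (1981), 1135–1151.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[14] A. Zellner, *Bayesian and non-Bayesian estimation using balanced loss functions*, in: *Statistical Decision Theory and Related Topics V*, Springer, New York, 1994, 377–390.
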